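# Borders of Theories with Few Queries and Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannila and Toivonen showed that finding all sentences accepted by a monotone selection predicate takes at least $m$ queries, where $m$ is the size of the border of the theory. For sets over $n$ attributes, with border sets of size at most $k$, their levelwise algorithm needs at most $k+1$ passes (batches of queries), but it can ask exponentially more than $m$ queries. The classical algorithms that ask $O(nm)$ queries are sequential. We give a randomized, always correct algorithm that uses $O(nm\log n)$ queries and $O(k\log(2n/k))$ passes in expectation, without knowing $k$ or $m$. If $2^s m$ expected queries are allowed, with $s$ at least a sufficiently large multiple of $\log n$, the expected number of passes drops to $O((1+k\log(2n/k)/s)\log n)$, while $\Omega(k/s)$ passes are necessary in the worst case. The algorithms extend to every language that is a finite lattice. Only queries and passes are counted; the computation between passes may be exponential.

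**Keywords:** theory of knowledge discovery, borders, levelwise search, database passes, membership queries

## 1. Introduction

Many tasks in knowledge discovery ask for all patterns of a given class that are interesting in a database. Frequent sets and keys are standard cases. Mannila and Toivonen (1997) gave a common framework for such tasks. The interesting sentences form a *theory* $\mathcal{T}h$, closed under generalization. The theory is described by its *border*, which consists of the most specific interesting sentences, $\mathcal{B}d^+$, and the most general uninteresting ones, $\mathcal{B}d^-$.

In their model an algorithm sees the data only by asking whether a sentence is interesting. They proved that the levelwise algorithm asks $|\mathcal{T}h\cup\mathcal{B}d^-|$ queries, and that every algorithm asks at least $m=|\mathcal{B}d^+|+|\mathcal{B}d^-|$. The first number can be exponential in the second. The attraction of levelwise search is that its queries come in few batches, or *passes*. For sets over $n$ attributes it needs at most $k+1$ passes when the border sets have size at most $k$.

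The number of queries can be brought down to $O(nm)$, by the method of Gainanov (1984) or by Dualize and Advance (Gunopulos et al., 2003); see also Kurz (2014). These methods find the maximal interesting sets one after another, so their number of passes can be exponential in $k$. Look-ahead methods (Bayardo, 1998; Lin and Kedem, 1998) try to save both resources, but come without a query bound in terms of the border. Sampling rows (Toivonen, 1996) saves passes for frequent sets, but needs direct access to the data. In learning theory, Damaschke (2003) identifies monotone functions in few rounds with a number of queries exponential in the number of relevant attributes. Khachiyan et al. (2007) compute transversals in parallel for special classes of explicitly given hypergraphs. We know of no earlier algorithm that, for every theory, combines $n^{O(1)}m$ queries with $n^{O(1)}$ passes.

We show that both costs can be kept small at once. The table gives the bounds for sets. Our algorithms are randomized and always correct, their bounds hold in expectation, and their internal computation is not charged.

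| Method | Queries | Passes |
|---|---|---|
| Levelwise | $\lvert\mathcal{T}h\cup\mathcal{B}d^-\rvert\le 2^k m$ | at most $k+1$ |
| Dualize and Advance | $O(nm)$ | at least $\lvert\mathcal{B}d^+\rvert$ |
| Corollary 1 | $O(nm\log n)$ | $O(k\log(2n/k))$ |
| Corollary 3, for $s\ge C\log n$ | $2^s m$ | $O((1+k\log(2n/k)/s)\log n)$ |

For their query budgets, both new bounds on passes are optimal in the worst case up to a factor $O(\log n\cdot\log(2n/k))$.

The idea is to start many local searches, called *probes*, at sentences whose status is still open. Each probe walks to a border sentence, which then settles many other sentences. We sample starting points at a rate that grows geometrically with time, and we never wait for a probe to finish. The danger is that while one slow probe is running, exponentially many others are started towards the same target. We therefore design the probes so that a slow probe has an unpredictable target. Its result is then spread over exponentially many border sentences, and this offsets the growth of the sampling rate.

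Some ingredients are familiar. Sampling from the part of a problem that is not yet settled is in the spirit of Clarkson (1995). Random extension to a maximal sentence is used by Gunopulos et al. (2003), and testing all prefixes of a list in one batch by Karp et al. (1988). Our lower bound adapts an argument of Bshouty and Cleve (1992). The contributions here are the probes with unpredictable targets and the analysis of overlapping probes.

Section 2 describes the algorithm, and Section 3 applies it to some discovery tasks. Its complexity is analyzed in Section 4. Section 5 shows how extra queries buy fewer passes, and Section 6 gives the lower bound. Section 7 lists open problems.

## 2. The pipelined algorithm for finding the border

Let $\mathbf r$ be a database, $\mathcal L$ a finite language with a specialization relation $\preceq$, and $q$ a selection predicate. A sentence $\varphi$ is *positive* if $q(\mathbf r,\varphi)$ holds and *negative* otherwise. The theory $\mathcal{T}h$ is the set of positive sentences. We assume that it is closed downwards under $\preceq$. Then $\mathcal{B}d^+$ is the set of maximal positive sentences and $\mathcal{B}d^-$ is the set of minimal negative ones. We write $\mathcal{B}d=\mathcal{B}d^+\cup\mathcal{B}d^-$ and $m=|\mathcal{B}d|$. Logarithms are to base 2.

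A *query* asks whether a sentence is positive. A *pass* is a nonempty batch of queries, all chosen before any of them is answered. For frequency predicates, a pass can be answered in one scan of the database.

We assume throughout that $(\mathcal L,\preceq)$ is a lattice. Let $n\ge2$ bound both the number of join-irreducible sentences and the number of meet-irreducible ones. Every sentence is the join of the join-irreducibles below it and the meet of the meet-irreducibles above it. Hence $|\mathcal L|\le2^n$, and a chain has at most $n+1$ sentences.

*Example.* Let $\mathcal L$ consist of the subsets of a set $R$ of $n$ attributes, ordered by inclusion. Join is union. The join-irreducibles are the singletons and the meet-irreducibles are their complements. This case includes all languages that are representable as sets in the sense of Mannila and Toivonen (1997).

A border sentence $b$ *covers* $\varphi$ if either $b\in\mathcal{B}d^+$ and $\varphi\preceq b$, or $b\in\mathcal{B}d^-$ and $b\preceq\varphi$. Every sentence is covered by some border sentence, and a border sentence is covered only by itself.

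A *probe* is a randomized procedure that starts at a sentence $\varphi$ and works in *rounds*, each consisting of a bounded number of passes. After at most $n+1$ rounds it returns a border sentence that covers $\varphi$, together with its sign. Different probes use independent random bits and do not look at each other's answers.

Let $p(\varphi,b,d)$ be the probability that a probe started at $\varphi$ returns $b$ in its $d$th round. We say that the probe has *spread* $\beta\ge2$ if, for every theory,

$$p(\varphi,b,d)\le\beta^{1-d}\quad\text{and}\quad p(b,b,1)=1$$

for all $\varphi\in\mathcal L$, $b\in\mathcal{B}d$ and $d\ge1$.

Each of our probes begins its first round by querying $\varphi$. We describe the case in which $\varphi$ is positive. For negative $\varphi$, reverse the order and exchange the words positive and negative.

**Algorithm 1.** The *halving probe*.
**Input:** A positive sentence $\varphi$.
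**Output:** A sentence $b\in\mathcal{B}d^+$ with $\varphi\preceq b$.
**Method:** Set $x:=\varphi$ and repeat the following round.

1. Query $x\vee g$ for all join-irreducible $g\not\preceq x$. Let $g_1,\dots,g_h$ be those for which the answer is positive.
2. Query $y_j=x\vee g_1\vee\dots\vee g_j$ for $j=1,\dots,h$. Put $y_0=x$.
3. If $y_h$ is positive, return $y_h$.
4. Let $j$ be the least index for which $y_j$ is negative. Replace $x$ by $y_{j-1}$ or by $x\vee g_j$, each with probability $1/2$.

**Lemma 1.** *Algorithm 1 is a probe of spread 2. Each round uses at most 3 passes and $2n+1$ queries.*

**Proof:** Let $\theta\succeq x$ be positive. Every join-irreducible below $\theta$ is either below $x$ or among $g_1,\dots,g_h$. Thus $\theta\preceq y_h$, and a sentence returned in Step 3 is maximal positive. If $\varphi\in\mathcal{B}d^+$, then $h=0$ and $\varphi$ is returned in the first round.

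In Step 4 we have $j\ge2$, so both choices are positive and strictly above $x$. Hence there are at most $n+1$ rounds. The join of the two choices is the negative sentence $y_j$, so a given $b\in\mathcal{B}d^+$ is above at most one of them. For $b$ to be returned in round $d$, the relation $x\preceq b$ must survive $d-1$ coin tosses. This has probability at most $2^{1-d}$. The costs are those of Steps 1 and 2 and of the initial query. □

The main algorithm keeps the set $\mathcal B$ of border sentences found and the set $\mathcal U$ of sentences that they do not cover.

**Algorithm 2.** The *pipelined algorithm* for finding the border.
**Input:** A lattice $\mathcal L$, query access to $q$, a probe of spread $\beta$, and a probability distribution $\nu$ that gives every sentence positive weight.
**Output:** The border of $\mathcal{T}h$.
**Method:**

1. $\gamma:=\beta^{1/4}$; $\mathcal U:=\mathcal L$; $\mathcal B:=\emptyset$; $t:=1$;
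2. *while* $\mathcal U\ne\emptyset$ *do*
3. &emsp;independently for each $\varphi\in\mathcal U$, start a Poisson number of probes at $\varphi$, with mean $\gamma^t\nu(\varphi)$;
4. &emsp;let all running probes, old and new, perform one round, sharing the passes;
5. &emsp;add the returned sentences to $\mathcal B$ and remove from $\mathcal U$ everything they cover;
6. &emsp;$t:=t+1$;
7. *od*;
8. output $\mathcal B$;

**Lemma 2.** *Whenever Algorithm 2 stops, its output is the border of $\mathcal{T}h$.*

**Proof:** Probes return only border sentences, and a border sentence leaves $\mathcal U$ only when it is returned. □

The distribution $\nu$ enters the bounds through the single quantity

$$K=\max\Big\{1,\ \max_{b\in\mathcal{B}d}\log\frac1{\nu(b)}\Big\}.$$

Since $\nu$ has total weight 1, we have $m\le2^K$. The algorithm is not told $K$ or $m$.

## 3. Examples

We shall see that with the halving probe the expected number of passes is $O(K)$. We first compute $K$ for some discovery tasks.

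*Example.* For sets over $n$ attributes, choose a size uniformly and then a set of that size uniformly:

$$\nu(X)=\frac1{(n+1)\binom n{|X|}}. \tag{1}$$

Suppose that every border set $X$ satisfies $\min(|X|,n-|X|)\le k$, where $1\le k\le n$. Then $\binom n{|X|}\le(3n/k)^k$ for these sets, and so

$$K\le\log(n+1)+k\log(3n/k)=O(k\log(2n/k)). \tag{2}$$

For instance, let the frequent sets be the subsets of one set of size $k$. The border has $n-k+1$ members, whereas levelwise search asks $2^k+n-k$ queries.

*Example.* Suppose that the minimal keys of a relation over $R$ are $\{A,B\}$ and $\{A,C\}$. The border consists of these two sets and the maximal non-keys $R\setminus\{A\}$ and $R\setminus\{B,C\}$. Levelwise search visits all keys or all non-keys, depending on its direction, and so asks at least $2^{n-2}$ queries. With the weights (1) we have $m=4$ and $K=O(\log n)$.

*Example.* Let $n$ items be arranged in a taxonomy (Srikant and Agrawal, 1995). The item sets that are closed under taking ancestors form a lattice with $n$ join-irreducibles and $n$ meet-irreducibles. The uniform distribution gives $K\le n$.

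*Example.* Totally ordered episodes fall outside our results. The episodes $\langle A\rangle$ and $\langle B\rangle$ have two minimal common specializations, $\langle A,B\rangle$ and $\langle B,A\rangle$, so the language is not a lattice.

## 4. Complexity of finding the border

Fix the theory. Let $T$ be the number of rounds of Algorithm 2, and let $\mathcal U_t$ be the value of $\mathcal U$ at the start of round $t$. Put $\mathcal U_t=\mathcal L$ for $t\le0$ and $\mathcal U_t=\emptyset$ for $t>T$. The expected number of probes started is

$$N=\sum_{t\ge1}\sum_{\varphi}\gamma^t\nu(\varphi)\Pr(\varphi\in\mathcal U_t). \tag{3}$$

**Lemma 3.** *We have $\mathbb E\,T=O(1+K/\log\beta)$ and $1\le N<\infty$.*

**Proof:** If $T>t$, some border sentence $b$ is in $\mathcal U_{t+1}$. Then $b\in\mathcal U_t$ and no probe was started at $b$ in round $t$. Hence

$$\Pr(T>t)\le2^K\exp(-\gamma^t2^{-K}).$$

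Let $t_0$ be the least integer with $\gamma^{t_0}\ge K2^K$, so that $1\le t_0\le1+8K/\log\beta$. For $j\ge0$,

$$\Pr(T>t_0+j)\le\big(2\exp(-\gamma^j)\big)^K\le2\exp(-\gamma^j).$$

Since $\gamma\ge2^{1/4}$, these bounds have sum $O(1)$. They also show that (3) converges. The term $t=1$ of (3) equals $\gamma>1$. □

It remains to show that few probes duplicate each other's work. For the analysis, let any probes still running at termination run to completion. A probe that starts in round $t$ and lasts $d$ rounds *arrives* at time $t+d$. Its result is first reflected in $\mathcal U_{t+d}$.

A *collision* is an ordered pair $(\pi,\pi')$ of distinct probes with the same result such that $\pi'$ arrives no later than $\pi$. Let $Z_d$ be the expected number of collisions in which $\pi$ lasts $d$ rounds. The proof of the next lemma rests on one observation: had $\pi'$ started $d$ rounds earlier, $\pi$ would not have started at all.

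**Lemma 4.** *For every $d\ge1$ we have $Z_d\le(2d+1)\beta^{1-d/2}N$.*

**Proof:** Label each probe by $(\varphi,t,b,d)$: its starting sentence, starting round, result and duration. For all labels, with $t,d\ge1$, take independent Poisson variables $Y(\varphi,t,b,d)$ with means

$$\mu(\varphi,t,b,d)=\gamma^t\nu(\varphi)\,p(\varphi,b,d).$$

By the splitting property of the Poisson distribution, we may take the number of probes with a given label to be $Y(\varphi,t,b,d)$ if $\varphi\in\mathcal U_t$, and zero otherwise. Let $\mathcal F_u$ be the $\sigma$-field generated by the variables with $t+d\le u$. By induction on $u$, the set $\mathcal U_u$ is determined by $\mathcal F_u$.

We first consider the rate at which a sentence is being covered. Define

$$a_u(b)=\sum_{\substack{t,d\ge1\\t+d=u}}\ \sum_{\psi\in\mathcal U_t}\mu(\psi,t,b,d),\qquad \lambda_u(\varphi)=\sum_{b\text{ covers }\varphi}a_u(b).$$

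Both vanish for $u\le1$. For $u\ge2$ they are determined by $\mathcal F_{u-1}$. Given $\mathcal F_{u-1}$, the number of probes that arrive at time $u$ with a result covering $\varphi$ is Poisson with mean $\lambda_u(\varphi)$. Using $\lambda\exp(-\lambda)\le1-\exp(-\lambda)$, we obtain

$$
\begin{aligned}
\mathbb E\big[\mathbf 1_{\varphi\in\mathcal U_u}\lambda_u(\varphi)\big]
&=\mathbb E\big[\mathbf 1_{\varphi\in\mathcal U_{u-1}}\lambda_u(\varphi)\exp(-\lambda_u(\varphi))\big]\\
&\le\Pr(\varphi\in\mathcal U_{u-1})-\Pr(\varphi\in\mathcal U_u).
\end{aligned}
$$

This holds trivially for $u\le1$ as well. The sets $\mathcal U_u$ decrease, so summation gives

$$\mathbb E\Big[\mathbf 1_{\varphi\in\mathcal U_t}\sum_{u=t-d+1}^{t}\lambda_u(\varphi)\Big]\le\Pr(\varphi\in\mathcal U_{t-d}). \tag{4}$$

Now consider a collision with labels $(\varphi,t,b,d)$ and $(\varphi',t',b,d')$. Since $b$ covers $\varphi$ and $\varphi\in\mathcal U_t$, the second probe has not arrived by time $t$. Thus

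$$t<t'+d'\le t+d. \tag{5}$$

Also $\varphi'\in\mathcal U_{t'}\subseteq\mathcal U_{t'-d}$, and (5) implies $t'-d<t$. The event that $\varphi\in\mathcal U_t$ and $\varphi'\in\mathcal U_{t'-d}$ therefore belongs to $\mathcal F_t$, while the Poisson variables of both labels are independent of $\mathcal F_t$. The expected number of collisions with these labels is consequently at most

$$\mu(\varphi,t,b,d)\,\mu(\varphi',t',b,d')\,\Pr(\varphi\in\mathcal U_t,\ \varphi'\in\mathcal U_{t'-d}). \tag{6}$$

The bound includes the case of equal labels, since a Poisson variable of mean $\mu$ has $\mathbb E\,Y(Y-1)=\mu^2$.

Next we shift the second probe back by $d$ rounds. If $t'>d$, then $\mu(\varphi',t',b,d')=\gamma^d\mu(\varphi',t'-d,b,d')$. Summing over all $\varphi',t',d'$ subject to (5) gives

$$\sum\mathbf 1_{\varphi'\in\mathcal U_{t'-d}}\,\mu(\varphi',t',b,d')\le\gamma^d\sum_{u=t-d+1}^{t}a_u(b)+c_d(b). \tag{7}$$

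Here $c_d(b)$ is the sum of $\mu(\varphi',t',b,d')$ over all $\varphi'$, all $d'$ and $1\le t'\le d$. It satisfies $\sum_bc_d(b)=\sum_{t'=1}^d\gamma^{t'}\le d\gamma^d$.

By the spread condition, $\mu(\varphi,t,b,d)\le\gamma^t\nu(\varphi)\beta^{1-d}$, and this mean is zero unless $b$ covers $\varphi$. We sum (6) over all labels with the given $d$, apply (7), and then apply (4). The result is

$$Z_d\le\beta^{1-d}\gamma^d\sum_{t\ge1}\sum_\varphi\gamma^t\nu(\varphi)\big(\Pr(\varphi\in\mathcal U_{t-d})+d\Pr(\varphi\in\mathcal U_t)\big).$$

By (3), the double sum is at most $d\gamma^d+\gamma^dN+dN$. As $N\ge1$, this is at most $(2d+1)\gamma^dN$. The claim follows from $\gamma^{2d}=\beta^{d/2}$. □

**Lemma 5.** *The expected number of probes is $N=O(\sqrt\beta\,m)$.*

**Proof:** Let $V_b$ be the number of probes that return $b$. Any two of them form at least one collision. By Lemma 4 and $\beta\ge2$,

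$$\sum_b\mathbb E\,V_b^2\le N+2\sum_{d\ge1}Z_d\le N+2\sqrt\beta\,N\sum_{d\ge1}(2d+1)2^{-(d-1)/2}=O(\sqrt\beta\,N).$$

The Cauchy–Schwarz inequality gives $N^2=(\sum_b\mathbb E\,V_b)^2\le m\sum_b\mathbb E\,V_b^2$. By Lemma 3 we may divide by $N$. □

**Theorem 1.** *For every theory in a finite lattice, Algorithm 2 with the halving probe finds the border using $O(K)$ passes and $O(nm\log(2K))$ queries in expectation.*

**Proof:** The bound on passes follows from Lemmas 1 and 3. Let $N_d$ be the expected number of probes that last $d$ rounds. The expected number of queries is at most $(2n+1)\sum_ddN_d$.

Fix $d$, and put $w(t,b)=\sum_{\varphi\in\mathcal U_t}\mu(\varphi,t,b,d)$. Given $\mathcal F_t$, the number of probes with starting round $t$, result $b$ and duration $d$ is Poisson with mean $w(t,b)$. Every ordered pair of distinct such probes is a collision, so $\mathbb E\sum_{t,b}w(t,b)^2\le Z_d$.

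At most $mT$ of the numbers $w(t,b)$ are nonzero. The Cauchy–Schwarz inequality and Lemmas 3–5 with $\beta=2$ now give

$$N_d=\mathbb E\sum_{t,b}w(t,b)\le(m\cdot\mathbb E\,T\cdot Z_d)^{1/2}=O\big(m\sqrt{Kd}\;2^{-d/4}\big).$$

Let $d_0=\lceil4\log(2K)\rceil$. For $d>d_0$ we have $\sqrt K\le2^{d/8}$. Therefore

$$\sum_ddN_d\le d_0N+O(m)\sum_{d>d_0}d^{3/2}2^{-d/8}=O(m\log(2K)).\qquad\square$$

Together with (2), this gives the result for sets.

**Corollary 1.** *Consider a theory of sets over $n\ge2$ attributes in which every border set $X$ has $\min(|X|,n-|X|)\le k$, where $1\le k\le n$. Its border can be found with $O(nm\log n)$ expected queries and $O(k\log(2n/k))$ expected passes, without knowledge of $k$ or $m$.*

Mannila and Toivonen (1997) also consider correcting an initial guess $\mathcal S$. Their bound includes the whole symmetric difference of $\mathcal S$ and $\mathcal{T}h$. In a lattice only the borders matter.

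**Corollary 2.** *Given a downward closed guess $\mathcal S$ in a finite lattice, the theory can be determined with $O(K)$ expected passes and*

$$|\mathcal{B}d(\mathcal S)|+O\big(n\log(2K)\,|\mathcal{B}d(\mathcal{T}h)\setminus\mathcal{B}d(\mathcal S)|\big)$$

*expected queries.*

**Proof:** Query $\mathcal{B}d(\mathcal S)$ in one pass. Let $\mathcal W$ be the set of sentences whose status does not follow from the answers by monotonicity. If $\mathcal W$ is empty, we are done.

The status of a border sentence of $\mathcal{T}h$ follows only from a query to that sentence. So the border sentences in $\mathcal W$ are those of $\mathcal{B}d(\mathcal{T}h)\setminus\mathcal{B}d(\mathcal S)$, and no other border sentence covers a member of $\mathcal W$. Run Algorithm 2 from $\mathcal U=\mathcal W$, with $\nu$ conditioned on $\mathcal W$; this does not increase $K$. The preceding proofs apply with $\mathcal U_t=\mathcal W$ for $t\le1$ and with $\mathcal{B}d\cap\mathcal W$ in place of $\mathcal{B}d$. □

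## 5. The squaring algorithm

By Lemma 3, a larger spread means fewer rounds. We now obtain any spread $\beta$ with $O(\log n)$ passes per round.

The probe maintains a distribution on positive sentences. It repeatedly joins two independent samples and conditions on the join being positive. We show that either no border sentence covers much of the distribution, or repeated joining produces a border sentence. Maintaining a population by selection and resampling is a known technique (Aldous and Vazirani, 1994; Lindsten et al., 2017).

For a distribution $D$ on $\mathcal L$, write $D[\theta]=\Pr_{y\sim D}(y\preceq\theta)$. Put

$$\varepsilon=\frac1{32n\beta^2},\qquad M=\lceil n/\varepsilon^2\rceil,\qquad J=4\lceil\log n\rceil.$$

A *summary* of $D$ is a distribution $\widetilde D$ on at most $M$ points of the support of $D$ such that $|\widetilde D[\theta]-D[\theta]|\le\varepsilon$ for every $\theta\in\mathcal L$.

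A summary always exists. By the inequality of Hoeffding (1963), the empirical distribution of $M$ independent samples violates the condition for a fixed $\theta$ with probability at most $2\exp(-2M\varepsilon^2)\le2\exp(-2n)$. There are at most $2^n$ sentences, and $2^{n+1}\exp(-2n)<1$. For a known $D$, a summary can thus be found by exhaustive search, without queries.

**Algorithm 3.** The *squaring probe*.
**Input:** A positive sentence $\varphi$ and a number $\beta\ge2$.
**Output:** A sentence $b\in\mathcal{B}d^+$ with $\varphi\preceq b$.
**Method:** Set $x:=\varphi$ and repeat the following round.

1. Find $g_1,\dots,g_h$ as in Algorithm 1. If $h=0$, return $x$. Otherwise let $D_0$ be the distribution of $x\vee g_i$ for a uniform index $i$.
2. For $j=0,\dots,J-1$ do the following.
   - Query $y\vee y'$ for all $y,y'$ in the support of $D_j$. Let $\alpha_j$ be the probability that $y\vee y'$ is positive for independent $y,y'\sim D_j$.
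   - If $\alpha_j\le\beta^{-2}$, draw a new $x$ from $D_j$ and end the round.
   - Otherwise let $D_{j+1}$ be a summary of the distribution of $y\vee y'$ conditioned on being positive.
3. Query $y\vee g$ for all $y$ in the support of $D_J$ and all join-irreducible $g\not\preceq y$. If all answers for some $y$ are negative, return that $y$.
4. Draw a new $x$ from $D_J$.

**Lemma 6.** *Suppose that a round reaches Step 3 and that $D_J[b]>1/\beta$ for some $b\in\mathcal{B}d^+$. Then $b$ is in the support of $D_J$.*

**Proof:** For a positive sentence $\theta$, the join $y\vee y'$ is below $\theta$ exactly when both $y$ and $y'$ are, and it is then positive. Hence

$$\big|D_{j+1}[\theta]-D_j[\theta]^2/\alpha_j\big|\le\varepsilon. \tag{8}$$

We first show that $b$ covers a substantial part of every $D_j$. Put $f_j=D_j[b]$ and $c=1/(2\beta^2)$. Then $f_J\ge c$ and $\varepsilon\le c/2$. If $f_{j+1}\ge c$, then (8) and $\alpha_j>\beta^{-2}$ give

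$$f_j^2\ge\alpha_j(f_{j+1}-\varepsilon)\ge\beta^{-2}c/2=c^2.$$

By backward induction, $f_j\ge c$ for all $j$.

Next fix $\theta\prec b$ and put $\rho_j=D_j[\theta]/f_j\le1$. We show that $\rho_J<1/n$. If $x\not\preceq\theta$, then $\rho_0=0$. Otherwise choose a join-irreducible $g\preceq b$ with $g\not\preceq\theta$; it is one of $g_1,\dots,g_h$. Among the at most $n$ indices with $x\vee g_i\preceq b$, at least one therefore has $x\vee g_i\not\preceq\theta$. In both cases $\rho_0\le1-1/n$.

Applying (8) to $\theta$ and to $b$ gives

$$D_{j+1}[\theta]\le\rho_j^2f_j^2/\alpha_j+\varepsilon\le\rho_j^2(f_{j+1}+\varepsilon)+\varepsilon,$$

and so

$$\rho_{j+1}\le\rho_j^2+2\varepsilon/c=\rho_j^2+\frac1{8n}.$$

If $1/2<\rho_j\le1-1/n$, this implies $1-\rho_{j+1}\ge\frac{11}8(1-\rho_j)$. Since $(11/8)^3>2$, the ratio falls to at most $1/2$ within $3\lceil\log n\rceil$ steps. From then on it stays at most $1/2$ and satisfies $\rho_{j+1}\le\rho_j/2+1/(8n)$. At least $\lceil\log n\rceil$ steps remain, whence $\rho_J\le1/(2n)+1/(4n)<1/n$.

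Finally, every $y\prec b$ lies below $b\wedge z$ for some meet-irreducible $z$ with $b\not\preceq z$. There are at most $n$ such sentences $b\wedge z$. Each is strictly below $b$, and so has $D_J[b\wedge z]<f_J/n$. The sentences strictly below $b$ thus have total probability less than $f_J$, and $b$ itself has positive probability. □

**Theorem 2.** *For every $\beta\ge2$ and every theory in a finite lattice, Algorithm 2 with the squaring probe finds the border using $O((1+K/\log\beta)\log n)$ passes and $O(n^8\beta^9m)$ queries in expectation.*

**Proof:** We check that Algorithm 3 is a probe of spread $\beta$. Every $D_j$ is supported on positive sentences strictly above $x$, so there are at most $n+1$ rounds. Steps 1 and 3 return only maximal positive sentences, and a probe started at a border sentence returns it in the first round.

Let $b\in\mathcal{B}d^+$. If the new $x$ is drawn in Step 2, then $D_j[b]^2\le\alpha_j\le\beta^{-2}$. If it is drawn in Step 4, the support of $D_J$ contains no border sentence, and Lemma 6 gives $D_J[b]\le1/\beta$. In either case the new $x$ is below $b$ with probability at most $1/\beta$. Hence $p(\varphi,b,d)\le\beta^{1-d}$.

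A round uses at most $J+3$ passes, and Lemma 3 gives the bound on passes. Since $M=O(n^3\beta^4)$, a round asks $O(JM^2+nM)=O(n^6\beta^8\log n)$ queries. Each probe has at most $n+1$ rounds, and by Lemma 5 the expected number of probes is $O(\sqrt\beta\,m)$. □

For comparison with levelwise search, suppose that a bound $k\le n$ on the size of the border sets is known. For any fixed $\eta>0$, Theorem 2 gives $O(\log^2n)$ expected passes with $O(2^{\eta k}n^8m)$ expected queries. The corresponding levelwise bounds are $k+1$ passes and $2^km$ queries.

## 6. The number of passes needed

A small border does not by itself allow very few passes. The obstacle is a sequence of hidden choices, each visible only to queries that get all the earlier ones right. Bshouty and Cleve (1992) used this idea against parallel learning of read-once formulas; see also Bshouty (1997). We prove the version needed here.

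**Theorem 3.** *Let $2\le k\le n$. There is a family of theories over $n$ attributes, each with at most $n$ border sets, all of size at most $k$, with the following property. An always correct randomized algorithm that asks at most $Q$ expected queries on every member, where $Q\ge1$, needs at least*

$$\frac{\lfloor k/2\rfloor-1}{\log Q+3}$$

*expected passes on some member.*

**Proof:** Let $\ell=\lfloor k/2\rfloor$, and fix disjoint pairs of attributes $P_1,\dots,P_\ell$. A bit $\sigma_i$ decides which member of $P_i$ is called $A_i$ and which is called $B_i$. The negative border consists of the $n-2\ell$ singletons outside the pairs and the sets

$$\{A_1,\dots,A_{i-1},B_i\},\qquad1\le i\le\ell.$$

The positive border then consists of $\{A_1,\dots,A_\ell\}$ and the sets

$$\{A_1,\dots,A_{i-1}\}\cup P_{i+1}\cup\dots\cup P_\ell,\qquad1\le i<\ell.$$

This gives $n$ border sets, each of size at most $k$.

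Define the *depth* of a set $X$ as the least $i$ with $X\cap P_i\ne\{A_i\}$, or as $\ell$ if there is no such $i$. Whether $X$ has depth $i$ depends only on $\sigma_1,\dots,\sigma_i$. If it has depth $i$, the same bits determine the answer: $X$ is negative exactly when it contains $B_i$ or an attribute outside the pairs.

Choose the bits uniformly at random. Let $I_t$ be the greatest depth of a query in the first $t$ passes, with $I_0=0$. Condition on the algorithm's random bits, on $I_{t-1}$, and on $\sigma_1,\dots,\sigma_{I_{t-1}}$. This determines whether pass $t$ takes place and, if so, its $Q_t$ queries. The remaining bits $\sigma_i$ are still independent and uniform.

A fixed query has depth greater than $I_{t-1}+j$ with probability at most $2^{-j}$. The conditional expectation of $I_t-I_{t-1}$ is therefore at most

$$\sum_{j\ge0}\min(1,Q_t2^{-j})\le\log Q_t+3\le\log Q+3+Q_t/Q.$$

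The algorithm cannot stop while $I_t<\ell$, since changing $\sigma_\ell$ would change the theory and none of the answers. Let $\tau$ be its number of passes. Summing over the passes gives $\ell\le(\log Q+3)\,\mathbb E\,\tau+1$. The claimed bound thus holds on average over the family, and hence for some member. □

These theories occur as collections of frequent sets: take one row for each set in the positive border, and call a set frequent if some row contains it.

**Corollary 3.** *There is a constant $C$ such that the following holds for $2\le k\le n$ and $s\ge C\log n$. Consider always correct algorithms that use at most $2^sm$ expected queries on every theory over $n$ attributes whose border sets have size at most $k$. Their optimal worst-case expected number of passes is*

$$\Omega\Big(1+\frac ks\Big)\qquad\text{and}\qquad O\Big(\Big(1+\frac{k\log(2n/k)}s\Big)\log n\Big).$$

**Proof:** For the upper bound, use Theorem 2 with $\beta=2^{s/20}$ and the weights (1). If $C$ is large enough, then $\beta\ge2$ and the query bound is at most $2^sm$. For the lower bound, use Theorem 3 with $Q=2^sn$, and note that at least one pass is needed. □

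## 7. Concluding remarks

Working in few passes does not require enumerating the theory. In a finite lattice the border can be found with an expected number of queries that is linear in its size, up to a factor $O(n\log n)$, in $O(\log|\mathcal L|+1)$ expected passes. For sets, we determined the worst-case trade-off between queries and passes up to logarithmic factors, once the budget per border set is a sufficiently large polynomial in $n$.

The results concern access to the data, as do the bounds of Mannila and Toivonen (1997). A direct implementation stores the set $\mathcal U$ and takes exponential time. Time polynomial in $n$ and $m$ should not be expected in general. Computing the border includes computing hypergraph transversals, which has no output-polynomial algorithm under the Exponential Time Hypothesis (Kobayashi et al., 2026). We do not know whether our bounds can be attained in quasi-polynomial time.

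Three further questions are open. The first is whether randomization can be avoided. The second is to close the logarithmic gap: with $n^{O(1)}m$ queries and unrestricted $k$, the optimal number of passes lies between $\Omega(n/\log n)$ and $O(n)$. The third concerns languages that are not lattices. Lemmas 2–5 use only the existence of a probe with spread at least 2, so an efficient probe of this kind for episodes would extend the method to them.
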